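# Oracally efficient spline smoothing of nonlinear additive autoregression models with block balance in place of mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate one component of an additive regression or autoregression from the observations whose covariates fall in the unit cube. The components have Hölder smoothness $s\ge6/5$, and the errors are martingale differences of bounded variance. Neither stationarity nor mixing is assumed. Suppose that the sample splits into $K\lesssim n^{1/(4s+2)}$ consecutive blocks, in each of which the covariates are evenly spread. Then a two-step spline estimator, whose pilot is updated backwards in time, is uniformly within $O_p\{(\log n/n)^{1/2}+n^{-s/(2s+1)}/K\}$ of the oracle smoother. This rate is minimax, so oracle efficiency over such designs is attainable if and only if $K\to\infty$. Under the mixing conditions of Song and Yang (2010) the distance is $O_p(n^{-1/2}\log n)$, compared with their $O_p(n^{-2/5}/\log n)$. Without mixing, their estimator can be at distance $n^{-3/10}(\log n)^{1/2}$ from the oracle. Under further conditional moment assumptions we give a conservative simultaneous confidence band.

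*AMS subject classifications:* primary 62G08, 62M10; secondary 62C20, 62G15.

*Keywords:* Adaptive design; B spline; Confidence band; Martingale; Minimax rate; Oracle efficiency.

## 1. Introduction

Additivity allows a time series to be smoothed on several predictors at a univariate rate of convergence. The nonlinear additive autoregression model of Chen and Tsay [3] is
$$Y_i=m(\mathbf X_i)+\varepsilon_i,\qquad m(\mathbf x)=m_0+\sum_{\beta=1}^d m_\beta(x_\beta),\qquad 1\le i\le n,\tag{1}$$
where the coordinates $X_{i\beta}$ of $\mathbf X_i$ are lagged responses or exogenous variables. The benchmark for estimating $m_\gamma$ is the oracle smoother, a univariate smoother applied to the unobservable responses
$$Y_{i\gamma}=Y_i-m_0-\sum_{\beta\ne\gamma}m_\beta(X_{i\beta})=m_\gamma(X_{i\gamma})+\varepsilon_i.\tag{2}$$
An estimator is oracally efficient if its distance to this smoother is negligible relative to the smoother's standard deviation.

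Linton [15] obtained oracle efficiency by substituting pilot estimates in (2). For independent data the theory was extended by Horowitz, Klemelä and Mammen [9], Wahl [22], and Gregory, Mammen and Wahl [8]. The bound in [8] is of order $(\log n/n)^{1/2}$ for fixed $d$, smooth components and Gaussian errors. For stationary, geometrically mixing series, Wang and Yang [23] combined a spline pilot with a kernel smoother. Song and Yang [19] used splines in both steps. Their main theorem places the spline-backfitted spline (SBS) estimator uniformly within $O_p(n^{-2/5}/\log n)$ of the oracle. Recent confidence bands are due to Kim and Choi [12] for independent data and to Bai et al. [2] under geometric $\beta$-mixing. Locally stationary mixing covariates are treated by Vogt [21], and work on recurrent Markov covariates is reviewed in [16].

When covariates respond to past errors in an unrestricted way, they can line up with the error of the pilot, which then fails to average out in the second step. In linear models, such feedback can make a single coefficient pay for the full dimension of the model [11,14]. To our knowledge, it has not been determined when an additive component can be estimated with oracle efficiency under unknown feedback.

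We answer this question for fixed $d$ and components of Hölder smoothness $s\ge6/5$, using the observations with $\mathbf X_i\in[0,1]^d$. Mixing is replaced by an observable property of the sample: the number $K$ of consecutive blocks in which the covariates are balanced, up to a fixed tolerance. For martingale difference errors of bounded variance and $K\lesssim n^{1/(4s+2)}$, Theorems 1 and 2 show that the minimax sup-norm distance to the oracle has order
$$\Big(\frac{\log n}{n}\Big)^{1/2}+\frac{n^{-s/(2s+1)}}{K}.$$
The estimator selects $K$ from the data. Theorem 1 also covers the mixing errors of [19], for which it gives the rate $n^{-1/2}\log n$. A change of estimator is needed: the SBS estimator fails for a design whose conditional densities all lie between $1/2$ and $3/2$.

The construction draws on earlier ideas. Correcting an estimator with predictable weights is the online debiasing of Deshpande et al. [5] and Khamaru et al. [11]. Jain et al. [10] ran gradient steps in reverse time to remove dependence bias in linear system identification. Block balance is a form of the persistent excitation condition of adaptive control [1]. Our unfavorable designs align covariates with past noise, in the spirit of [11,14]. Lin, Khamaru and Wainwright [13] treat semiparametric models under adaptive sampling with known or consistently estimated sampling probabilities, which are not needed here.

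Section 2 defines the estimator and states the theorems. Section 3 decomposes its distance to the oracle and proves Theorem 1. Section 4 gives examples, and the Appendix contains the remaining proofs.

## 2. The reverse-time SBS estimator

Fix $d\ge2$, $s\ge6/5$ and a tolerance $\Lambda\ge8$. Put $r=\lceil s\rceil-1$ and $\mathcal X=[0,1]^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Lebesgue $L^2$ inner product and norm, $\|\cdot\|_\infty$ for the sup norm, and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants that do not depend on $n$ or $K$. The law of the data may change with $n$.

Nothing is assumed about $m$ outside $\mathcal X$, so observations with $\mathbf X_i\notin\mathcal X$ receive weight zero. For such $i$, we read $Y_i$, $\varepsilon_i$ and every function of $\mathbf X_i$ as zero. Components are identified by $\int_0^1m_\beta=0$. Likewise, an additive function is written $g=g_0+\sum_\beta g_\beta$ with $\int_0^1 g_\beta=0$. We put
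$$Qg=g-g_\gamma=\int_0^1 g\,dx_\gamma .$$

Let $h=1/(N+1)$ with $N\asymp n^{1/(2s+1)}$. Let $1/H$ be the smallest multiple of $1/h$ that is at least $n^{1/(2s)}$. Set
$$\rho_n=n^{-s/(2s+1)}\asymp h^s\asymp(nh)^{-1/2},\qquad K_n=\lceil h^{-1/2}\rceil .$$
Thus $\rho_n/K_n\asymp n^{-1/2}$. Since $s\ge6/5$, for large $n$,
$$nH^2/K_n\ge n^{1/60},\qquad K_n^3\le n^{1/2}.\tag{3}$$

Let $G$ be the space of splines of degree $r$ on $[0,1]$ with simple knots at the multiples of $h$, and let $\mathbf b=(b_J)_{J=0}^{N+r}$ be its B spline basis. For a response vector $\mathbf y$, let $\mathbf S\mathbf y\in G$ be its least squares fit on $X_{i\gamma}$, of minimal norm if it is not unique. The oracle smoother is
$$\tilde m_\gamma=\mathbf S(Y_{i\gamma})_{i=1}^n .$$
For $s=2$ and covariates supported in $\mathcal X$, this is the oracle of [19], up to the centering constant. For other covariates, [19] also gives weight to points outside $\mathcal X$ with $X_{i\gamma}\in[0,1]$. We do not treat that variant.

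Partition $[0,1]$ into cells of length $H$. Let $\kappa(u,v)$ be the reproducing kernel, in $L^2[0,1]$, of the piecewise polynomials of degree at most $r$ on these cells. It vanishes unless $u$ and $v$ lie in the same cell, and $|\kappa|\le(r+1)^2/H$. Let $\mathcal A_H$ be the space of additive functions with such components, and define $\mathcal A_h\subset\mathcal A_H$ analogously. The function
$$R_i(\mathbf x)=1+\sum_{\beta=1}^d\{\kappa(x_\beta,X_{i\beta})-1\}$$
satisfies $\langle g,R_i\rangle=g(\mathbf X_i)$ for all $g\in\mathcal A_H$.

For an integer $K\ge1$, put $\ell=n/K$ and $I_k=\{i:(k-1)\ell<i\le k\ell\}$. The design is **$K$-balanced** if, for every $k\le K$,
$$\Lambda^{-1}\|g\|^2\le\ell^{-1}\sum_{i\in I_k}g(\mathbf X_i)^2\le\Lambda\|g\|^2\qquad\text{for all }g\in\mathcal A_H,\tag{4}$$
$$\#\{i\in I_k:X_{i\beta}\in\chi,\ X_{i\beta'}\in\chi'\}\le\Lambda\ell H^2\qquad\text{for all }\beta\ne\beta'\text{ and all cells }\chi,\chi'.\tag{5}$$
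Both conditions can be checked on the data. Let $\hat K$ be the largest $K\le K_n$ for which they hold, and put $\hat K=0$ if there is none. Averaging over blocks shows that $\hat K\ge1$ implies 1-balance.

Take $K=\hat K\ge1$, and let $\hat g$ be the least squares fit of the responses in $\mathcal A_h$. Starting from $\hat g^{(K)}=\hat g$, pass through the blocks from last to first:
$$\hat g^{(k-1)}=\hat g^{(k)}+\frac1{\Lambda\ell}\sum_{i\in I_k}\{Y_i-\hat g^{(k)}(\mathbf X_i)\}R_i,\qquad k=K,\dots,1.\tag{6}$$
The pseudo-responses and the estimator are
$$\hat Y_{i\gamma}=Y_i-Q\hat g^{(k)}(\mathbf X_i)\quad(i\in I_k),\qquad \hat m_\gamma=\mathbf S(\hat Y_{i\gamma})_{i=1}^n.\tag{7}$$
If $\hat K=0$, put $\hat m_\gamma=0$.

We use the following assumptions. The third is needed only for the confidence band.

**(A1)** Each $m_\beta$ has $r$ derivatives on $[0,1]$, and $|m_\beta^{(r)}(u)-m_\beta^{(r)}(v)|\le M|u-v|^{s-r}$.

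**(A2)** The pairs $(\mathbf X_i,\varepsilon_i)$ are adapted to a filtration $(\mathcal F_i)_{i\in\mathbb Z}$, and $E\varepsilon_i^2\le\sigma^2$. For some integer $1\le L\le n^{1/2}$, all $i$, and all Borel functions $|\varphi|\le1$,
$$E\big[E\{\varphi(\mathbf X_i)\varepsilon_i\mid\mathcal F_{i-L}\}^2\big]\le n^{-2}.$$

**(A3)** The pairs $(\mathbf X_i,\varepsilon_i)$ are adapted to $(\mathcal F_i)$. With $\mathcal H_i=\mathcal F_{i-1}\vee\sigma(\mathbf X_i)$, one has $E(\varepsilon_i\mid\mathcal H_i)=0$. On $\{\mathbf X_i\in\mathcal X\}$, one has $\sigma_i^2=E(\varepsilon_i^2\mid\mathcal H_i)\ge c$ and $E(|\varepsilon_i|^{2+\delta}\mid\mathcal H_i)\le C$ for some $\delta>1/s$.

**Remark 1.** By martingale difference errors we mean $E(\varepsilon_i\mid\mathcal H_i)=0$. With bounded variances they satisfy (A2) with $L=1$. The mixing errors of [19] satisfy it with $L\asymp\log n$. No assumption is placed on the law of the covariates. For $s=2$, the restriction $\delta>1/2$ in (A3) is the same as in [19].

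**Theorem 1.** *Under (A1) and (A2), for all large $n$,*
$$E\left[\left\{\frac{\|\hat m_\gamma-\tilde m_\gamma\|_\infty}{(\log n/n)^{1/2}+\rho_n/\hat K}\right\}^2;\ \hat K\ge1\right]\le CL,$$
*where $C$ depends only on $d,s,M,\sigma,\Lambda$ and the constants in the choice of $N$.*

For the converse, let $\mathcal P_K$ be the class of laws with the following properties:

- (A1) holds and every $\mathbf X_i$ lies in $\mathcal X$;
- each $\varepsilon_i$ is $N(0,\sigma^2)$ and independent of $\mathbf X_1,\dots,\mathbf X_i,\varepsilon_1,\dots,\varepsilon_{i-1}$;
- $P(\hat K\ge K)\ge1-1/n$.

**Theorem 2.** *Let $M,\sigma>0$. There is $c>0$ such that, for all large $n$ and all $1\le K\le K_n$,*
$$\inf_{\check m}\ \sup_{P\in\mathcal P_K}P\left[\|\check m-\tilde m_\gamma\|_\infty\ge c\left\{\Big(\frac{\log n}n\Big)^{1/2}+\frac{\rho_n}K\right\}\right]\ge c,$$
*where the infimum is over all estimators.*

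Hence $\hat m_\gamma$ attains the minimax rate on every $\mathcal P_K$ simultaneously. A distance $o_p(\rho_n)$ is attainable uniformly over $\mathcal P_K$ if and only if $K\to\infty$. In particular, a design that is balanced only over the whole sample does not guarantee oracle efficiency for any method.

To define the band, write $\mathbf b_i=\mathbf b(X_{i\gamma})$ and put
$$\Gamma=\frac1{nh}\sum_i\mathbf b_i\mathbf b_i^T,\qquad\hat\Omega=\frac1{nh}\sum_i\mathbf b_i\mathbf b_i^T\{Y_i-\hat g(\mathbf X_i)\}^2,$$
$$\mathbf a(x)=\Gamma^{-1}\mathbf b(x),\qquad\hat v(x)=\frac{\mathbf a(x)^T\hat\Omega\,\mathbf a(x)}{nh}.$$

**Theorem 3.** *Assume (A1), (A3) and $P(\hat K\ge1)\to1$, and let $\eta_n\to\infty$. With probability tending to one, $c\rho_n^2\le\hat v(x)\le C\rho_n^2$ and*
$$|\hat m_\gamma(x)-m_\gamma(x)|\le\hat v(x)^{1/2}\{(2\log N)^{1/2}+\eta_n\}\qquad\text{for all }x\in[0,1].$$

**Remark 2.** This band is conservative, and exact coverage is not claimed. With $\eta_n=\log\log n$, its multiplier of the standard error is asymptotically $(2\log N)^{1/2}$. The multiplier in formula (11) of [19] is asymptotically $2(\log N)^{1/2}$.

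## 3. Decomposition

Suppose that the design is $K$-balanced. Lemma A.1 gives
$$\|\mathbf S\mathbf y\|_\infty\le C\max_J\Big|\frac1{nh}\sum_ib_J(X_{i\gamma})y_i\Big|\le C\max_i|y_i|.\tag{8}$$
By (A1) there is $m^*\in\mathcal A_H$ with $\|m-m^*\|_\infty\le CH^s\le Cn^{-1/2}$. Put
$$e_k=\hat g^{(k)}-m^*,\qquad\xi_i=Y_i-m^*(\mathbf X_i)=\varepsilon_i+O(n^{-1/2}).$$
For $i\in I_k$ we have $\hat Y_{i\gamma}-Y_{i\gamma}=-Qe_k(\mathbf X_i)+O(n^{-1/2})$. Therefore
$$\|\hat m_\gamma-\tilde m_\gamma\|_\infty\le C\max_J|\Psi_J|+Cn^{-1/2},\qquad\Psi_J=\frac1{nh}\sum_{k=1}^K\sum_{i\in I_k}b_J(X_{i\gamma})Qe_k(\mathbf X_i).\tag{9}$$

Fix $J$. The operator $Q$ is an orthogonal projection on $\mathcal A_H$, so
$$\Psi_J=\frac1K\sum_{k=1}^K\langle u_k,e_k\rangle,\qquad u_k=\frac1{\ell h}\sum_{i\in I_k}b_J(X_{i\gamma})\,QR_i .$$
Define the self-adjoint operator
$$T_kg=g-\frac1{\Lambda\ell}\sum_{i\in I_k}g(\mathbf X_i)R_i$$
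on $\mathcal A_H$. Recursion (6) then reads
$$e_{k-1}=T_ke_k+\frac1{\Lambda\ell}\sum_{i\in I_k}\xi_iR_i .$$
Its adjoint runs forward in time:
$$w_0=0,\qquad w_k=T_kw_{k-1}+u_k.\tag{10}$$
The two recursions give
$$\langle u_k,e_k\rangle=\langle w_k,e_k\rangle-\langle w_{k-1},e_{k-1}\rangle+\frac1{\Lambda\ell}\sum_{i\in I_k}w_{k-1}(\mathbf X_i)\xi_i .$$
Summing over $k$ yields the identity
$$\Psi_J=\frac1K\langle w_K,\hat g-m^*\rangle+\frac1{\Lambda n}\sum_{k=1}^K\sum_{i\in I_k}w_{k-1}(\mathbf X_i)\,\xi_i.\tag{11}$$

The initial fit, which may be entangled with the design in any way, enters (11) only with the factor $1/K$. The function $w_{k-1}$ that weights the errors in block $k$ depends only on covariates from earlier blocks. This is the reason for running (6) backwards.

**Proof of Theorem 1.** Proposition A.1 bounds the $w_k$ uniformly. On $\{\hat K\ge1\}$, relations (9) and (11) with $K=\hat K$ give
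$$\|\hat m_\gamma-\tilde m_\gamma\|_\infty\le C\big(U/\hat K+V+n^{-1/2}\big),$$
where $U$ and $V$ are the variables of Propositions A.2 and A.3. These satisfy $EU^2\le CL\rho_n^2$ and $EV^2\le CL\log n/n$, which proves the theorem. □

## 4. Examples

Balance follows from bounds on conditional densities, and these bounds need only hold on average over each block. Consider the following condition.

**(D)** The $\mathbf X_i$ are adapted to a filtration $(\mathcal G_i)$. There are an integer $1\le L'\le C\log n$ and $\mathcal G_{i-L'}$-measurable random functions $f_i\ge0$ on $\mathcal X$, with $\int f_i\le1$, such that
$$E\Big|E\{\varphi(\mathbf X_i)\mid\mathcal G_{i-L'}\}-\int_{\mathcal X}\varphi f_i\Big|\le n^{-5}$$
for all $i>L'$ and all Borel functions $|\varphi|\le1$.

Write $\bar f_k=\ell^{-1}\sum_{i\in I_k}f_i$.

**Proposition 1.** *Assume (D). For large $n$, with probability at least $1-1/n$, the design is $K$-balanced for every $K\le K_n$ such that $2/\Lambda\le\bar f_k\le\Lambda/2$ on $\mathcal X$ for all $k\le K$.*

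**Corollary 1.** *Assume (A1), and write $D_n=\|\hat m_\gamma-\tilde m_\gamma\|_\infty$. In each case below, let $\Lambda$ be a sufficiently large constant.*

*(a) Mixing series. Let $(\mathbf X_i,\varepsilon_i)$ be strictly stationary and geometrically $\alpha$-mixing, with $E(\varepsilon_i\mid\mathbf X_i)=0$ and $E|\varepsilon_i|^{2+\delta}<\infty$ for some $\delta>0$. Let the density of $\mathbf X_i$ be bounded away from zero and infinity on $\mathcal X$. Then $D_n=O_p(n^{-1/2}\log n)$.*

*In (b) and (c), the errors are martingale differences of bounded variance, and $\mathbf X_i$ has a conditional density $f_i$ on $\mathcal X$ given $\mathcal F_{i-L'}$, for a fixed lag $L'$.*

*(b) Arbitrary feedback. If $c\le f_i\le C$, then $D_n=O_p\{(\log n/n)^{1/2}\}$.*

*(c) Ergodic series. Suppose that $a_i\le f_i\le A_i$, where $(a_i,A_i)$ is a nonnegative stationary ergodic sequence with $Ea_i>0$ and $EA_i<\infty$. Then $D_n=o_p(\rho_n)$.*

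*(d) Recurrent autoregressions. Let (1) hold on all of $\mathbb R^d$, with $\mathbf X_t=(Y_{t-1},\dots,Y_{t-d})$ and locally bounded Borel components. Let the innovations be i.i.d. and independent of the starting values, with mean zero, finite variance and a positive, continuous, unimodal density. Suppose that $\mathbf X_t$ visits $\mathcal X$ infinitely often almost surely, and let the sample consist of its first $n$ visits. Then $D_n=O_p\{(\log n/n)^{1/2}\}$.*

Case (a) contains the assumptions of [19]. Its rate exceeds the first term in Theorem 2 by a factor $(\log n)^{1/2}$, which we have not removed. The rate also holds for the centering of [19], provided that the sample mean of $\hat m_\gamma(X_{i\gamma})$ over points in $\mathcal X$ is subtracted from $\hat m_\gamma$.

Case (c) includes stationary ergodic Gaussian covariates with nonsingular one-step prediction covariance, however long their memory. Case (d) includes null recurrent models such as the random walk.

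The next result shows that case (b) is false for the original SBS estimator.

**Proposition 2.** *Let $d=s=2$, $\gamma=1$ and $m\equiv0$, and let the errors be i.i.d. $N(0,\sigma^2)$. For each $n$ there is a design as in Corollary 1(b), with $L'=1$, $1/2\le f_i\le3/2$ and every $\mathbf X_i$ uniform on $\mathcal X$, for which the SBS estimator of [19] satisfies*
$$P\{\|\hat m_{1,\mathrm{SBS}}-\tilde m_1\|_\infty\ge c\,n^{-3/10}(\log n)^{1/2}\}\to1 .$$

This distance is polynomially larger than the width $n^{-2/5}(\log n)^{1/2}$ of the band in [19].

## Appendix

### A.1. Propositions

**Proposition A.1.** *There is a constant $C_1$ such that, on every $K$-balanced design, $\|w_k\|_\infty\le C_1$ for all $J$ and $k$.*

**Proof.** The support of $b_J$ consists of at most $(r+1)h/H$ cells. By (5) and the bounds on $\kappa$, for $\beta\ne\gamma$ and every $u$,
$$\sum_{i\in I_k}b_J(X_{i\gamma})\le C\ell h,\qquad\sum_{i\in I_k}b_J(X_{i\gamma})|\kappa(u,X_{i\beta})|\le C\ell h .$$
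Hence $\|u_k\|_\infty\le C$. By (4), the spectrum of $T_k$ lies in $[0,\lambda]$, where $\lambda=1-\Lambda^{-2}$. Thus (10) gives $\|w_k\|\le C$.

To pass to the sup norm, define for a piecewise polynomial $p$
$$|p|_*=\max_\chi\Big(H^{-1}\int_\chi p^2\Big)^{1/2}.$$
This norm is equivalent to $\|p\|_\infty$, with constants depending only on $r$. For $g\in\mathcal A_H$,
$$\begin{aligned}(T_kg)_\beta(u)={}&\Big\{g_\beta(u)-\frac1{\Lambda\ell}\sum_{i\in I_k}\kappa(u,X_{i\beta})g_\beta(X_{i\beta})\Big\}\\&-\frac1{\Lambda\ell}\sum_{i\in I_k}\kappa(u,X_{i\beta})(g-g_\beta)(\mathbf X_i)+\frac1{\Lambda\ell}\sum_{i\in I_k}g(\mathbf X_i).\end{aligned}$$
The operator in braces acts separately on each cell $\chi$. Applying (4) to polynomials in $x_\beta$ supported on $\chi$ shows that its norm in $L^2(\chi)$ is at most $\lambda$.

The last term is at most $C\|g\|$ in absolute value, by (4) and the Cauchy–Schwarz inequality. So is the middle term. Indeed, (5) gives $\ell^{-1}\sum_{i\in I_k}|\kappa(u,X_{i\beta})|\le C$ and, for $\beta'\ne\beta$,
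$$\frac1\ell\sum_{i\in I_k}|\kappa(u,X_{i\beta})g_{\beta'}(X_{i\beta'})|\le CH\sum_\chi\sup_\chi|g_{\beta'}|\le C\|g_{\beta'}\|.$$
Consequently $|(T_kg)_\beta|_*\le\lambda|g_\beta|_*+C\|g\|$. It follows that $|(w_k)_\beta|_*\le\lambda|(w_{k-1})_\beta|_*+C$. Iterating bounds every component, and the constant term is bounded by $\|w_k\|$. □

**Proposition A.2.** *Under (A1) and (A2), there is a random variable $U$ with $EU^2\le CL\rho_n^2$ such that, on $\{\hat K\ge1\}$,*
$$\|\hat g-m\|\le U,\qquad\|\hat g-m\|_\infty\le Ch^{-1/2}U .$$

**Proof.** Choose $m^\circ\in\mathcal A_h$ with $\|m-m^\circ\|_\infty\le Ch^s$. Let $\Phi$ be the vector of an orthonormal basis of $\mathcal A_h$, and put $\mathbf z=n^{-1}\sum_i\Phi(\mathbf X_i)\varepsilon_i$. The normal equations, tested against $\hat g-m^\circ$, and 1-balance give
$$\Lambda^{-1}\|\hat g-m^\circ\|^2\le C(h^s+|\mathbf z|)\,\|\hat g-m^\circ\| .$$
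Take $U=C(h^s+|\mathbf z|)$. Since $|\Phi|^2\le C/h$, Lemma A.2 with $q=2$ and (A.2) give $E|\mathbf z|^2\le CL/(nh)$. The sup-norm bound follows from $\|g\|_\infty\le Ch^{-1/2}\|g\|$ on $\mathcal A_h$. □

For every $K\le K_n$ and every $J$, define $w_k$ by (10), whether or not the design is balanced. For $i\in I_k$, let $\bar w_i^{J,K}$ equal $w_{k-1}$ if $\|w_{k-1}\|_\infty\le C_1$, and zero otherwise.

**Proposition A.3.** *Under (A2), the variable*
$$V=\max_{J,\,K\le K_n}\Big|\frac1n\sum_i\bar w_i^{J,K}(\mathbf X_i)\varepsilon_i\Big|$$
*satisfies $EV^2\le CL\log n/n$.*

**Proof.** Call $i$ early for $K$ if it is among the first $L-1$ indices of its block. For fixed $K$, the early terms contribute at most $C_1n^{-1}\sum_{i\text{ early}}|\varepsilon_i|$, uniformly in $J$. This has second moment at most $C(KL/n)^2$. By (3), the sum of these bounds over $K$ is at most $CK_n^3L^2/n^2\le CL/n$.

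If $i$ is not early for $K$, the function $\bar w_i^{J,K}$ is $\mathcal F_{i-L}$-measurable. Let $Z_i$ be the vector with coordinates $\bar w_i^{J,K}(\mathbf X_i)\varepsilon_i$, replaced by zero when $i$ is early for $K$. It has at most $n^2$ coordinates, so its $\ell_q$ norm with $q=2\log n$ is at most $C|\varepsilon_i|$. Lemma A.2 gives
$$E\Big|\frac1n\sum_i\{Z_i-E(Z_i\mid\mathcal F_{i-L})\}\Big|_q^2\le\frac{CL\log n}n .$$

Finally, expand $\bar w_i^{J,K}$ in an orthonormal basis $\Phi$ of $\mathcal A_H$. Every coordinate of $E(Z_i\mid\mathcal F_{i-L})$ is then bounded by $C_1|E\{\Phi(\mathbf X_i)\varepsilon_i\mid\mathcal F_{i-L}\}|$. By (A.2), this bound has second moment at most $C/n$. □

### A.2. Preliminaries

We use standard properties of B splines [6]. They are nonnegative, sum to one, and have supports of length at most $(r+1)h$. Moreover,
$$ch|\mathbf a|^2\le\|\mathbf a^T\mathbf b\|^2\le h|\mathbf a|^2 .$$
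A function satisfying (A1) is within $Ch^s$ of $G$ in sup norm, and likewise for any other mesh.

We also use Freedman's inequality [7]. If martingale differences satisfy $|d_i|\le B$ and their conditional variances sum to $W$, then
$$P\Big(\Big|\sum_i d_i\Big|\ge y,\ W\le v\Big)\le2\exp\Big(-\frac{y^2}{2v+2By/3}\Big).\tag{A.1}$$

An orthonormal basis $\Phi$ of $\mathcal A_H$ has at most $C/H$ elements and satisfies $|\Phi|^2\le C/H$. Hence (A2) implies
$$E\big|E\{\Phi(\mathbf X_i)\varepsilon_i\mid\mathcal F_{i-L}\}\big|^2\le CH^{-2}n^{-2}\le C/n.\tag{A.2}$$
The same bound holds for $\mathcal A_h$.

**Lemma A.1.** *On $\{\hat K\ge1\}$, the eigenvalues of $\Gamma$ lie in $[c,\Lambda]$, and $|(\Gamma^{-1})_{JJ'}|\le C\lambda_0^{|J-J'|}$ for a constant $\lambda_0<1$. Moreover, (8) holds.*

**Proof.** The eigenvalue bounds follow from (4) and the stability of the B spline basis. The decay is the classical one for banded matrices [4]. In the series $\Gamma^{-1}=\Lambda^{-1}\sum_{j\ge0}(I-\Gamma/\Lambda)^j$, the terms decay geometrically in operator norm, and entry $(J,J')$ of term $j$ vanishes when $jr<|J-J'|$.

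Thus $\Gamma^{-1}$ has bounded absolute row sums. Now use $\mathbf S\mathbf y=\mathbf b^T\Gamma^{-1}(nh)^{-1}\sum_i\mathbf b_iy_i$ and the bound $\sum_ib_J(X_{i\gamma})\le Cnh$ from (5). □

**Lemma A.2.** *Let $q\ge2$ and $L\le n$. If $Z_i$ are adapted random vectors with $E|Z_i|_q^2\le B^2$, then*
$$E\Big|\sum_{i=1}^n\{Z_i-E(Z_i\mid\mathcal F_{i-L})\}\Big|_q^2\le CqLnB^2 .$$

**Proof.** The 2-smoothness of $\ell_q$ gives $E|\sum d_i|_q^2\le(q-1)\sum E|d_i|_q^2$ for martingale differences; see [18]. Apply this along each residue class modulo $L$. Each class has at most $2n/L$ terms. Combine the $L$ classes by Minkowski's inequality. □

**Lemma A.3.** *Assume (D), and let $H$ be any mesh with $nH^2/K\ge n^{1/60}$. Put $\eta=n^{-1/200}$. For large $n$, with probability at least $1-n^{-2}$, the following holds for every block with $\bar f_k\le\Lambda$. The counts in (5) differ from $\ell$ times the corresponding integrals of $\bar f_k$ by at most $C\eta\ell H^2$, and*
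$$\Big|\frac1\ell\sum_{i\in I_k}(gg')(\mathbf X_i)-\int gg'\bar f_k\Big|\le C\eta\|g\|\|g'\|\qquad\text{for all }g,g'\in\mathcal A_H.\tag{A.3}$$

**Proof.** Consider the Legendre polynomials of degree at most $r$ on single cells of single coordinates, scaled to have squared norm $H$. They are uniformly bounded and include the cell indicators. Let $\varphi$ be a product of two of them. Put $H_\varphi=H$ if they involve the same coordinate, and $H_\varphi=H^2$ otherwise. Then $\int\varphi^2\le CH_\varphi$, and there are at most $Cn$ such products.

By Markov's inequality, outside an event of probability $Cn^{-3}$, the absolute errors in (D) sum over $i>L'$ to at most one, for every $\varphi$ and every $\varphi^2$. The indices $i\le L'$ contribute at most $CL'$ to the deviation of a block sum.

For the remaining $i\in I_k$, split the variables $\varphi(\mathbf X_i)-E\{\varphi(\mathbf X_i)\mid\mathcal G_{i-L'}\}$ into residue classes modulo $L'$. Each class forms a martingale difference sequence with bounded terms. On the event considered, and if $\bar f_k\le\Lambda$, its conditional variances sum to at most $C\ell H_\varphi$. Apply (A.1) with $y=\eta\ell H_\varphi/L'$. The resulting probability is at most $2\exp(-cn^{1/150}/\log^2n)$. A union bound gives
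$$\Big|\frac1\ell\sum_{i\in I_k}\varphi(\mathbf X_i)-\int\varphi\bar f_k\Big|\le C\eta H_\varphi .$$
This proves the statement about counts.

Now divide the polynomials by $H^{1/2}$ and form the difference of the two Gram matrices. Each row has at most $r+1$ nonzero entries from its own coordinate, of size at most $C\eta$. It has at most $C/H$ other entries, of size at most $C\eta H$. The operator norm is therefore at most $C\eta$. Writing $g=(g_0+g_1)+g_2+\dots+g_d$ gives a coefficient vector of norm $\|g\|$, and (A.3) follows. □

### A.3. Proof of Theorem 2

It suffices to prove the two terms separately. Take $\gamma=1$, let $m_2$ be the only nonzero part of $m$, and let any further covariates be independent and uniform. For a nonnegative spline $t\in G$, the normal equations imply
$$\|\mathbf S\mathbf y\|_\infty\sum_it(X_{i1})\ge\Big|\sum_it(X_{i1})y_i\Big|.\tag{A.4}$$
We use the inequalities of Fano and Pinsker; see [20].

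*The term $(\log n/n)^{1/2}$.* Let $p=\lfloor h^{-1/2}\rfloor$. Choose B splines $t_1,\dots,t_p$ with disjoint supports, and put $\psi_j(u)=\cos(2\pi ju)$. Let the covariates be i.i.d. with density
$$1+\frac12\sum_{j=1}^pt_j(x_1)\psi_j(x_2).$$
Under hypothesis $j$, let $m_2=\theta\psi_j$, where $\theta=c_1(\log n/n)^{1/2}$. Since $\theta p^s\to0$, (A1) holds for large $n$. By Proposition 1, all these laws belong to $\mathcal P_K$. Their pairwise Kullback–Leibler divergences are at most $2n\theta^2/\sigma^2$, which is at most $(\log p)/4$ for small $c_1$.

The oracle under hypothesis $j$ is the statistic $\tilde m^{(j)}=\mathbf S(Y_i-\theta\psi_j(X_{i2}))_i$. For $j\ne j'$,
$$E\,t_j(X_{i1})(\psi_j-\psi_{j'})(X_{i2})=\frac14\int t_j^2\ge ch .$$
The sums in (A.4) with $t=t_j$ and $y_i=(\psi_j-\psi_{j'})(X_{i2})$ have variance at most $Cnh$. Since $p^2/(nh)\to0$, Chebyshev's inequality and (A.4) show that, with probability tending to one, all the $\tilde m^{(j)}$ are more than $2c\theta$ apart.

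On this event, an estimator within $c\theta$ of the true oracle identifies $j$. By Fano's inequality, every test has average error probability at least
$$1-\frac{(\log p)/4+\log2}{\log p}\ge\frac12 .$$
So, under some hypothesis, the estimator is at least $c\theta$ from the oracle with probability at least $1/3$.

*The term $\rho_n/K$.* Fix a smooth function $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$, $\int\varphi=0$ and $a=\int\varphi^2>0$. For $\omega\in\{-1,1\}^{N+1}$, put
$$\psi_\omega(u)=\sum_{J=0}^N\omega_J\varphi(u/h-J).$$
Draw $\omega$ uniformly, and let $m_2=\theta\psi_\omega$ with $\theta=c_2h^s$. For small $c_2$, (A1) holds. Also $nh\theta^2\le Cc_2^2$.

Put $n_2=\lfloor\ell h\rfloor$. The first $n-n_2$ covariates are i.i.d. uniform, and $\mathcal D$ denotes the first $n-n_2$ observations. A second sign vector $\omega'$ is then chosen. Given $\omega'$, the last $n_2$ covariates are drawn independently from the density
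$$h^{-1}1(x_1\le h)\{1+\psi_{\omega'}(x_2)\}.$$
We compare two mixtures:

- under $P_1$, we take $\omega'=\omega$;
- under $P_0$, we draw $\omega'$ from the posterior law of $\omega$ given $\mathcal D$, using independent randomness.

In both cases, the block averages $\bar f_k$ lie between $1-o(1)$ and $3+o(1)$. By Proposition 1, both are mixtures over $\omega$ of laws in $\mathcal P_K$.

The pair $(\mathcal D,\omega')$ has the same law under $P_0$ and $P_1$. Given this pair, so do the last covariates. The last responses are Gaussian under $P_1$, and a mixture of Gaussians under $P_0$ whose means differ from those under $P_1$ by at most $2\theta$. Hence the two laws of the full data together with $\omega'$ are at total variation distance at most $C(n_2\theta^2)^{1/2}$. This is at most $1/16$ for small $c_2$.

Let $\Delta$ be the fraction of coordinates in which $\omega$ and $\omega'$ differ. Under $P_0$, the two vectors are conditionally i.i.d. given $\mathcal D$. Thus
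$$E_0\,\omega_J\omega_J'=E\{E(\omega_J\mid\mathcal D)^2\}\le E|E(\omega_J\mid\mathcal D)|\le C(nh\theta^2)^{1/2}.$$
The last expectation is the total variation distance between the laws of $\mathcal D$ given $\omega_J=1$ and given $\omega_J=-1$. Its bound follows from convexity and Pinsker's inequality. For small $c_2$ we obtain $E_0\Delta\ge7/16$, and therefore $P_0(\Delta\ge1/4)\ge1/4$.

Define $\tilde m'=\mathbf S(Y_i-\theta\psi_{\omega'}(X_{i2}))_i$. Under $P_1$ this is the oracle. Under $P_0$,
$$\tilde m_1-\tilde m'=\theta\,\mathbf S\mathbf y,\qquad y_i=(\psi_{\omega'}-\psi_\omega)(X_{i2}).$$
Let $t$ be the sum of the B splines that are not identically zero on $[0,h]$. It equals one there and vanishes beyond $(r+1)h$. With probability tending to one, $\sum_it(X_{i1})\le Cnh$.

The sum of $t(X_{i1})\psi_\omega(X_{i2})$ over $i\le n-n_2$ is $O_p\{(nh)^{1/2}\}$. The same holds with $\omega'$, because $(\mathcal D,\omega')$ and $(\mathcal D,\omega)$ have the same law. Each of the last $n_2$ variables $y_i$ has conditional mean $2a\Delta$. Hence
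$$\sum_it(X_{i1})y_i=2a\Delta n_2+O_p\{(nh)^{1/2}\}.$$
Uniformly in $K\le K_n$, we have $n_2/(nh)^{1/2}\ge c(nh^2)^{1/2}\to\infty$. So (A.4) gives $P_0(\|\tilde m_1-\tilde m'\|_\infty\ge2\epsilon)\ge1/5$, where $\epsilon=c\rho_n/K$.

Suppose that $P(\|\check m-\tilde m_1\|_\infty\ge\epsilon)\le\pi$ throughout $\mathcal P_K$. The event $\{\|\check m-\tilde m'\|_\infty<\epsilon\}$ then has $P_1$-probability at least $1-\pi$, and hence $P_0$-probability at least $1-\pi-1/16$. The triangle inequality gives $\pi\ge1/5-\pi-1/16$, so $\pi>1/16$. □

### A.4. Proof of Theorem 3

All bounds below are restricted to the event $\{\hat K\ge1\}$. Assumption (A3) implies (A2) with $L=1$. Put
$$\mathbf Z=(nh)^{-1/2}\sum_i\mathbf b_i\varepsilon_i,\qquad\Omega=(nh)^{-1}\sum_i\mathbf b_i\mathbf b_i^T\sigma_i^2 .$$
Since $\mathbf S$ reproduces splines, (8) bounds the bias of the oracle by $Ch^s$. Theorem 1 therefore gives, uniformly in $x$,
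$$\hat m_\gamma(x)-m_\gamma(x)=(nh)^{-1/2}\mathbf a(x)^T\mathbf Z+O_p(\rho_n).\tag{A.5}$$
By Lemma A.1, the eigenvalues of $\Omega$ and the norms $|\mathbf a(x)|$ lie in $[c,C]$, and $|a_J(x)|\le C\lambda_0^{|J-x/h|}$.

*Truncation.* Let $\tau=n^\nu$, where $1/(2+\delta)<\nu<s/(2s+1)$. This choice is possible because $\delta>1/s$. Then $\max_i|\varepsilon_i|\le\tau$ with probability tending to one, and $\zeta=\tau(nh)^{-1/2}=O(n^{-c})$.

Define $\mathbf Z'$ like $\mathbf Z$, using the errors truncated at $\tau$ and centered given $\mathcal H_i$. With probability tending to one,
$$\max_J|Z_J-Z'_J|\le C(nh)^{1/2}\tau^{-1-\delta}=O(n^{-c}).$$
For a fixed vector $\mathbf a$ with bounded entries, $v\ge c$ and $0\le z\le\log n$, inequality (A.1) yields
$$P\big(|\mathbf a^T\mathbf Z'|\ge zv^{1/2},\ \mathbf a^T\Omega\mathbf a\le v\big)\le2\exp\Big\{-\frac{z^2}{2(1+C\zeta z)}\Big\}\le Ce^{-z^2/2}.\tag{A.6}$$
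In particular, $\max_J|Z'_J|=O_p\{(\log n)^{1/2}\}$.

*Discretization.* The vector $\mathbf a(x)$ is random, so we round it. Set to zero its entries with $|J-x/h|>C\log\log n$, and round the others to multiples of $(\log n)^{-3}$. The result $\mathbf a$ is within $(\log n)^{-2}$ of $\mathbf a(x)$ in $\ell_1$ norm. Round $\mathbf a^T\Omega\mathbf a$ up to a multiple $v$ of $(\log n)^{-2}$.

All pairs $(\mathbf a,v)$ so obtained belong to a deterministic set of size at most $N\exp\{C(\log\log n)^2\}$. Apply (A.6) to this set with $z=(2\log N)^{1/2}+1$. The union bound tends to zero, and the rounding errors are $o_p(1)$. Hence
$$\sup_x\frac{|\mathbf a(x)^T\mathbf Z|}{\{\mathbf a(x)^T\Omega\mathbf a(x)\}^{1/2}}\le(2\log N)^{1/2}+1+o_p(1).\tag{A.7}$$

*The variance estimate.* The truncated squared errors have conditional means $\sigma_i^2+O(\tau^{-\delta})$. In an entry of $(nh)^{-1}\sum_i\mathbf b_i\mathbf b_i^T\varepsilon_i^2$, their centered versions form a martingale whose increments and total conditional variance are both at most $C\zeta^2$. By (A.1), all entries of this matrix differ from those of $\Omega$ by $O_p(n^{-c})$, uniformly.

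Proposition A.2 gives $\|\hat g-m\|_\infty=O_p(h^{s-1/2})$. Replacing errors by residuals therefore changes the entries by another $O_p(n^{-c})$. The matrices are banded, so $\hat\Omega-\Omega$ has operator norm $O_p(n^{-c})$.

This proves the bounds on $\hat v$. Together with (A.5) and (A.7), it gives
$$\sup_x\frac{|\hat m_\gamma(x)-m_\gamma(x)|}{\hat v(x)^{1/2}}\le(2\log N)^{1/2}+O_p(1).$$
The theorem follows because $\eta_n\to\infty$. □

### A.5. Proofs for Section 4

**Proof of Proposition 1.** By (3), Lemma A.3 applies to each $K\le K_n$. Its conclusions and the bounds on $\bar f_k$ imply (4) and (5) for large $n$. Take a union bound over $K$. □

**Proof of Corollary 1.** (a) Use the natural filtration, taken to be trivial for $i\le0$. McLeish's inequality [17, Lemma 2.1] states that, for $Z$ a function of $(\mathbf X_i,\varepsilon_i)$ and $1\le p\le q\le\infty$,
$$\|E(Z\mid\mathcal F_{i-L})-EZ\|_{L^p}\le6\,\alpha(L)^{1/p-1/q}\|Z\|_{L^q}.$$
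Take $L=L'=\lceil C\log n\rceil$. The choice $(p,q)=(2,2+\delta)$ gives (A2). The choice $(p,q)=(1,\infty)$ gives (D), with $f_i$ the stationary density. Thus $P(\hat K=K_n)\to1$, and Theorem 1 applies.

The centering of [19] subtracts $\mu=E\{m_\gamma(X_{i\gamma})\mid\mathbf X_i\in\mathcal X\}$ from both $m_\gamma$ and the oracle. Since $G$ contains the constants, the sample mean of $\tilde m_\gamma(X_{i\gamma})$ over points in $\mathcal X$ equals that of $Y_{i\gamma}$. By mixing, this mean is $\mu+O_p(n^{-1/2})$. The corresponding mean of $\hat m_\gamma$ differs from it by at most $D_n$, which proves the statement about centering.

(b) Proposition 1 gives $P(\hat K=K_n)\to1$. Apply Theorem 1 with $L=1$.

(c) Take $\Lambda>2\max(1/Ea_i,EA_i)$. For each fixed $K$, the ergodic theorem shows that all $\bar f_k$ lie in $[2/\Lambda,\Lambda/2]$ with probability tending to one. Thus $\hat K\to\infty$ in probability, and Theorem 1 gives the claim.

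(d) The innovation at a visit is independent of the history up to that visit, so (A2) holds with $L=1$. Start the chain at $\mathbf x\in\mathcal X$, and let $\tau$ be the time of its $d$th return to $\mathcal X$. We show that $\mathbf X_\tau$ has a density between two positive constants, uniformly in $\mathbf x$. The strong Markov property then gives (D) with $L'=d$, and the argument for (b) applies.

For the lower bound, the next $d$ responses have a joint density that is bounded below on $[0,1]^d$. When they all fall in $[0,1]$, we have $\tau=d$.

For the upper bound, the innovation density $p$ satisfies $p(u)\le C\int_{u-1}^{u+1}p$. This follows from monotonicity at distance at least one from the mode, and from positivity and continuity elsewhere. From any starting point in $\mathbb R^d$, the $d$-step transition density at $\mathbf y\in\mathcal X$ is $\prod_jp(z_j)$, where $z_1,\dots,z_d$ are the innovations leading to $\mathbf y$.

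Change each $z_j$ by at most one. By induction on $j$ and local boundedness, the endpoint stays in a cube $B=[-R,R]^d\supset\mathcal X$. The radius $R$ does not depend on the starting point, because additivity cancels the terms involving starting values when the two paths are compared. Hence the $d$-step kernel satisfies
$$P^d(\mathbf x',A)\le C\operatorname{vol}(A)\,P^d(\mathbf x',B)\qquad\text{for all }\mathbf x'\in\mathbb R^d,\ A\subset\mathcal X .$$
Since $\tau\ge d$,
$$P(\mathbf X_\tau\in A)\le\sum_{t\ge0}P(t<\tau,\ \mathbf X_{t+d}\in A)\le C\operatorname{vol}(A)\big[d+E\#\{t\le\tau:\mathbf X_t\in B\}\big].$$
From any point of $B$, the next $2d$ responses all fall in $[0,1]$ with probability at least $c$, and this produces $d$ returns. The count in brackets therefore has a geometric tail, uniformly in $\mathbf x$, and its mean is bounded. □

**Proof of Proposition 2.** The pilot of [19] is the additive, piecewise constant least squares fit $\hat g$ on $N^*+1$ equal cells, where $N^*\asymp n^{2/5}\log n$. Put
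$$\epsilon=(N^*/n)^{1/2}\asymp n^{-3/10}(\log n)^{1/2}.$$

Let the first $n_1=\lfloor n/2\rfloor$ covariates be i.i.d. uniform. Group the cells into disjoint pairs, leaving out one cell if necessary. Let $\pi_j$ be the difference of the two indicators in pair $j$, and define
$$S_j=\sum_{i\le n_1}\pi_j(X_{i2})\varepsilon_i,\qquad\psi=\sum_j\operatorname{sign}(S_j)\pi_j,\qquad\varphi(u)=2u-1 .$$
Draw the remaining covariates independently from the density $1+\varphi(x_1)\psi(x_2)/2$. The law of $\psi$ is symmetric, so every $\mathbf X_i$ is marginally uniform. The average conditional density is $\bar f=1+a\varphi\psi$, where $a=(n-n_1)/(2n)\to1/4$.

Given the first $n_1$ covariates, the $S_j$ are independent centered Gaussian variables. With probability tending to one, their variances are all of order $n/N^*$. Therefore
$$\frac1n\sum_i\psi(X_{i2})\varepsilon_i=\frac1n\sum_j|S_j|+O_p(n^{-1/2})\ge c\epsilon\tag{A.8}$$
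with probability tending to one.

Lemma A.3 applies with $K=1$ and mesh $1/(N^*+1)$. The argument of Proposition A.2 then gives $\|\hat g\|=O_p(\epsilon)$. Put $A=\int\hat g_1\varphi$ and $B=\int\hat g_2\psi$. Test the normal equations against $\psi(x_2)$ and against the cellwise average of $\varphi(x_1)$. By (A.3),
$$B+aA\int\psi^2=\frac1n\sum_i\psi(X_{i2})\varepsilon_i+o_p(\epsilon),\qquad A+\frac a3B=o_p(\epsilon).$$
With (A.8), these equations give $B\ge c\epsilon$ with probability tending to one.

The SBS pseudo-responses are $Y_i-\hat g_2(X_{i2})-\hat\mu$, where $\hat\mu=\bar Y-n^{-1}\sum_i\hat g_2(X_{i2})=O_p(\epsilon)$. The oracle responses are $Y_i$. Since $\varphi\in G$ and $|\varphi|\le1$, the second-step normal equations and (A.3) give
$$\|\hat m_{1,\mathrm{SBS}}-\tilde m_1\|_\infty\ge\Big|\frac1n\sum_i\varphi(X_{i1})\{\hat g_2(X_{i2})+\hat\mu\}\Big|=\frac a3|B|+o_p(\epsilon).$$
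This proves the proposition. □
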